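# Epidemic Control Through Local Travel Management: The Value of Network Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Travel restrictions designed from the dominant eigenvalue of an epidemic model use the entire mobility network. We determine how much of this information is needed, for static restrictions in the commuting model of Talaei et al. We consider rules in which each location sees only the data within $k$ hops, and we require the eigenvalue constraint to hold exactly.

When all person-time spent traveling has equal value, a cap that each location computes alone retains at least $3/4$ of the travel retained by the global optimum. Over all networks, no fixed number of hops guarantees more. We also find the sharp constant for unequal values. For convex 1-Lipschitz costs, we give a $k$-hop algorithm whose cost exceeds the global minimum by $O(\log k/k)$ times the total permitted travel, and we prove a lower bound of order $1/k$. Finally, let $R$ bound the local reproduction numbers. For a fixed spread of values, guaranteeing any fixed ratio strictly between that of the cap and one takes $\Theta(\log R/\log\log R)$ hops. None of the guarantees depends on the number of locations, their degrees, or a spectral gap.

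## I. Introduction

An outbreak moves along a mobility network, but the authorities who respond to it usually know only their own surroundings. It therefore matters how much is lost when restrictions are chosen locally, and how far information must travel to recover that loss.

Spectral methods control an epidemic by bounding the dominant eigenvalue of its linearization [2]–[5]. Talaei, Rikos, Olshevsky, White, and Paschalidis [1] apply this idea to individual origin–destination travel rates and to quarantine rates, and they stress the role of network structure. Their travel algorithm recomputes dominant eigenvectors of the whole network at each step, and its analysis concerns stationary points. A subsequent paper develops a model predictive controller [6].

Two lines of work reduce the need for a central planner. Distributed algorithms for allocating medical resources converge to the optimum as communication continues [7], [8]. Local sufficient conditions need little communication but may be conservative. For a different traffic model, Preciado and Zargham [9] prove that a local heuristic is feasible and measure its excess cost numerically. Caiza, Qin, and Paré [10] optimize local reproduction numbers and ask how this compares with optimizing network-level quantities. To our knowledge, the worst-case trade-off between information and performance has not been determined for eigenvalue-constrained travel control.

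**Main Contributions.** We study this trade-off in the model of [1], for static plans whose flows vary continuously between zero and given limits.

- *Control without network information.* Suppose that trip values are linear and differ by a factor of at most $\kappa$. A cap on each location's travel retains at least the fraction
$$\gamma(\kappa)=\frac{1+2\sqrt\kappa}{(1+\sqrt\kappa)^2},\qquad \gamma(1)=\frac34,$$
of the optimal value. Over all networks, no rule with a fixed radius guarantees more (Theorems 1 and 2).
- *Global near-optimality from local messages.* For convex 1-Lipschitz costs, $T$ iterations of a message-passing algorithm give a plan that satisfies the eigenvalue constraint exactly. Its cost exceeds the global minimum by at most $(4+\ln T)/T$ times the sum of the flow limits. This is optimal up to the logarithm (Theorems 3 and 4).
- *The radius of useful information.* For fixed $\kappa$, the number of hops needed to guarantee a fixed ratio in $(\gamma(\kappa),1)$ is $\Theta(\log R/\log\log R)$ as the bound $R$ on local reproduction numbers grows (Corollary 2).

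The question has a well-studied counterpart for linear programs [11], [12]. For matching in graphs of maximum degree $\Delta$, the order $\log\Delta/\log\log\Delta$ is known [12], [14], and [15] gives a recent Bregman method. The proof of Theorem 2 uses the cluster trees of Kuhn, Moscibroda, and Wattenhofer [12], [13]. Our iteration is a variant of the Bregman ADMM of Wang and Banerjee [16].

Those results do not apply directly. Our constraint is global and nonlinear, and reducing a flow can violate it. We address this with a local repair step whose cost is independent of the network.

**Paper Organization.** Sec. II presents the model and three lemmas, and Sec. III defines local rules. Sec. IV treats the cap rule, and Sec. V treats message passing. Sec. VI gives examples and incorporates quarantine decisions. The longer proofs are in the appendices.

## II. Notation and Preliminaries

We write $[x]_+=\max\{x,0\}$, and $\circ$ denotes the entrywise product. For a matrix, $\lambda_{\max}$ is the largest real part of an eigenvalue, $\rho$ is the spectral radius, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. The semidefinite order is $\preceq$. We set $0/0=0$ and $x/0=\infty$ for $x>0$.

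### A. Network Spread Model

Location $i$ has population $N_i$, and its residents spend a fraction $\tau_{il}$ of their time at location $l$. In the SIQR model of [1], the susceptible, asymptomatic, and symptomatic fractions satisfy
$$
\begin{aligned}
\dot s_i&=-s_i\sum_j a_{ij}(\beta^{\rm a}x_j^{\rm a}+\beta^{\rm s}x_j^{\rm s}),
\qquad a_{ij}=\sum_l\frac{\tau_{il}\tau_{jl}N_j}{\sum_hN_h\tau_{hl}},\\
\dot x_i^{\rm a}&=-\dot s_i-(\epsilon+r^{\rm a}+q_i^{\rm a})x_i^{\rm a},\\
\dot x_i^{\rm s}&=\epsilon x_i^{\rm a}-(r^{\rm s}+q_i^{\rm s})x_i^{\rm s}.
\end{aligned}
$$
Here $\beta$, $r$, and $q$ denote transmission, recovery, and quarantine rates, and $\epsilon$ is the rate of symptom onset. The quarantine rates are arbitrary and remain fixed until Sec. VI. We assume $s(t_0)>0$ and $\beta^{\rm a}+\beta^{\rm s}\epsilon>0$.

With $S=\operatorname{diag}(s(t_0))$, let
$$
M=\begin{pmatrix}
\beta^{\rm a}SA-(\epsilon+r^{\rm a})I-\operatorname{diag}(q^{\rm a})&\beta^{\rm s}SA\\
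\epsilon I&-r^{\rm s}I-\operatorname{diag}(q^{\rm s})
\end{pmatrix}.
$$
Since $s$ is nonincreasing, the infected state is bounded entrywise by $e^{M(t-t_0)}$ times its initial value. Fix a decay rate $\alpha$ such that, for every $i$,
$$
\chi_i^{\rm a}=\epsilon+r^{\rm a}+q_i^{\rm a}-\alpha>0,\qquad
\chi_i^{\rm s}=r^{\rm s}+q_i^{\rm s}-\alpha>0 .
$$

**Definition 1.** A travel plan is *safe* if $\lambda_{\max}(M)\le-\alpha$.

### B. Flows and Capacities

We describe a plan by its flows $F_{il}=N_i\tau_{il}$, which obey given limits $0\le F_{il}\le B_{il}$. When travel can only be reduced, $B_{il}$ is the baseline flow. A pair $(i,l)$ with $B_{il}>0$ is a *route* from the *origin* $i$ to the *destination* $l$. Sums over $i$ and $l$ run over routes. Put
$$B_i=\sum_lB_{il},\qquad B=\sum_iB_i,\qquad D_l=\sum_iF_{il}.$$

The *capacity* of origin $i$ is
$$
w_i=\frac{N_i}{s_i(t_0)}\cdot\frac{\chi_i^{\rm a}\chi_i^{\rm s}}{\beta^{\rm a}\chi_i^{\rm s}+\beta^{\rm s}\epsilon}. \tag{1}
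$$
For $\alpha=0$, the ratio $B_i/w_i$ is the reproduction number that the residents of $i$ would have if they traveled at their limits and met only one another. For any $\alpha$, we call it the *local reproduction number*. We write $R\ge1$ for an upper bound on all these ratios.

Let $W=\operatorname{diag}(w)$, and let $Q(F)$ have entries $\sum_lF_{il}F_{jl}/D_l$.

**Lemma 1.** *A plan $F$ is safe if and only if $Q(F)\preceq W$. This holds if and only if*
$$
\sum_{i,l}F_{il}(2x_iy_l-y_l^2)\le\sum_iw_ix_i^2\qquad\text{for all real vectors }x,y. \tag{2}
$$
*In particular, the safe plans form a compact convex set.*

*Proof.* Write $M+\alpha I=L-H$, where $L\ge0$ contains the transmission terms. Then $H$ is a nonsingular M-matrix. By the standard splitting criterion [17], $\lambda_{\max}(L-H)\le0$ if and only if $\rho(LH^{-1})\le1$.

The lower block row of $LH^{-1}$ vanishes. Since $A=\operatorname{diag}(N)^{-1}Q$, its upper left block is similar to $QW^{-1}$. This gives the first equivalence. The second follows because the maximum over $y$ of the left side of (2) is
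$$x^TQx=\sum_l\Big(\sum_iF_{il}x_i\Big)^2\Big/D_l .\qquad\blacksquare$$

Every bipartite graph with positive capacities and limits arises in this way. Use one location per vertex, give the residents of destination vertices no routes, and take $N_i$ proportional to $w_i$. Scaling the populations and transmission rates together ensures $B_i\le N_i$.

### C. Local Certificates of Safety

Suppose that origin $i$ assigns a *share* $u_{il}\ge0$ of its capacity to each of its routes. Let $\mathcal Z_l$ be the set of flows and shares on the routes into $l$ that satisfy the flow limits and
$$
\sum_i\frac{F_{il}^2}{w_iu_{il}}\le\sum_iF_{il}. \tag{3}
$$
The product $\mathcal Z=\prod_l\mathcal Z_l$ is closed and convex. Increasing a share preserves membership in it. The next lemma is a form of the classical Schur test.

**Lemma 2.** *A plan $F$ is safe if and only if $(F,u)\in\mathcal Z$ for some $u$ with $\sum_lu_{il}\le1$ for all $i$.*

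*Proof.* Given such shares, Cauchy–Schwarz and (3) give
$$\Big(\sum_iF_{il}x_i\Big)^2\le D_l\sum_iw_iu_{il}x_i^2 .$$
Dividing by $D_l$ and summing over $l$ yields $Q\preceq W$.

Conversely, let $Q\preceq W$. The matrix $W^{-1}Q$ is nonnegative and has a symmetric zero pattern. Taking a Perron vector on each connected component gives $x>0$ with $Qx\le Wx$. Set
$$y_l=\sum_iF_{il}x_i/D_l,\qquad u_{il}=\frac{F_{il}y_l}{w_ix_i}.$$
Then (3) holds with equality, and $\sum_lu_{il}=(Qx)_i/(w_ix_i)\le1$. ∎

**Lemma 3 (Local repair).** *Let $(F,u)\in\mathcal Z$ and $\theta_{il}\in[0,1]$. Define*
$$
F'_{il}=\lambda_l\theta_{il}F_{il},\qquad \lambda_l=\frac{\sum_j\theta_{jl}F_{jl}}{D_l}. \tag{4}
$$
*Then $(F',\theta\circ u)\in\mathcal Z$, and $\|F-F'\|_1\le2\sum_{i,l}(1-\theta_{il})F_{il}$.*

*Proof.* After the change, the right side of (3) is $\lambda_l^2D_l$. The left side is
$$\lambda_l^2\sum_i\theta_{il}\frac{F_{il}^2}{w_iu_{il}}\le\lambda_l^2D_l .$$
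The flow lost at $l$ is $(1-\lambda_l^2)D_l\le2(1-\lambda_l)D_l=2\sum_i(1-\theta_{il})F_{il}$. ∎

## III. Problem Formulation

We consider two problems.

- **P1.** Given convex 1-Lipschitz functions $C_{il}$ on $[0,B_{il}]$, minimize the cost $C(F)=\sum C_{il}(F_{il})$ over safe plans. Denote the minimum by $C^*$.
- **P2.** Given values $c_{il}\in[1/\kappa,1]$, maximize the retained value $V(F)=\sum c_{il}F_{il}$ over safe plans. Denote the maximum by $V^*$.

Problem P2 is the case $C_{il}(F_{il})=c_{il}(B_{il}-F_{il})$ of P1. We measure errors additively in P1 and multiplicatively in P2.

**Remark 1.** The travel problem of [1] minimizes $\lambda_{\max}(M)$ subject to $\|\tau-\tau_0\|_1\le b$. Exchanging its objective and constraint, imposing flow limits, and multiplying the cost by the smallest population $N_{\min}$ gives an instance of P1. That cost weights a unit of flow by $1/N_i$, so for pure restrictions it corresponds to $\kappa=N_{\max}/N_{\min}$. Counting person-time corresponds to $\kappa=1$.

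Two origins are one *hop* apart if they have routes to a common destination. The *$k$-view* of $i$ consists of the origins within $k$ hops of $i$, together with their capacities, routes, limits, and costs.

**Definition 2.** A *$k$-hop rule* computes the flows out of each origin from its $k$-view. It may use unique location labels, randomization, and unlimited computation. Its output must always be safe, on every labeled network in the class considered.

Our lower bounds use the following standard averaging device.

**Lemma 4.** *Give the locations distinct labels drawn uniformly from a large fixed set, and let $\tilde F$ be the expected output of a $k$-hop rule. Then:*

1. *The plan $\tilde F$ is safe.*
2. *Two routes carry the same expected flow whenever an isomorphism between the rooted $k$-views of their origins maps one route to the other.*
3. *For a linear objective, some labeling has expected performance no better than that of $\tilde F$.*

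*Proof.* The first claim follows from convexity. The second holds because isomorphic views have the same distribution of labels. The third follows by averaging over labelings. ∎

## IV. Travel Restrictions Without Network Information

### A. Proposed Solution

In the *cap rule*, each origin keeps its most valuable travel until its capacity is exhausted. That is, it solves
$$
\max\ \sum_lc_{il}F_{il}\qquad\text{s.t.}\quad\sum_lF_{il}\le w_i,\quad 0\le F_{il}\le B_{il}. \tag{5}
$$
This uses only the $0$-view.

**Theorem 1.** *On every instance of P2, the cap rule is safe and its value is at least $\gamma(\kappa)V^*$.*

*Proof.* Safety follows from Lemma 2 with $u_{il}=F_{il}/w_i$.

Rescale the values to lie in $[1,\kappa]$. By linear programming duality for (5), there are $\mu_i\ge0$ such that the value of the cap rule is
$$
V_0=\sum_iw_i\mu_i+\sum_{i,l}B_{il}[c_{il}-\mu_i]_+ .
$$
Put $G=1/\gamma(\kappa)$ and $y=\sqrt{G-1}$, so that $y^2=\kappa/(1+2\sqrt\kappa)$. We claim that
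$$
c+y^2-2y\sqrt{G\mu}\le G\,[c-\mu]_+\qquad(1\le c\le\kappa,\ \mu\ge0). \tag{6}
$$
At $\mu=0$, this follows from $c\ge1$. At $\mu=c$, the left side equals
$$
(\sqrt c-\sqrt\kappa)\Big(\sqrt c-\frac{\sqrt\kappa}{1+2\sqrt\kappa}\Big)\le0 .
$$
Between these points, the left side is affine in $\sqrt\mu$ and the right side is concave in $\sqrt\mu$. For $\mu>c$, the left side decreases further. This proves (6).

Now let $F$ be any safe plan. Apply (2) with $x_i=\sqrt{G\mu_i}$ and $y_l=y$, and then use (6):
$$
V(F)\le G\sum_iw_i\mu_i+\sum_{i,l}F_{il}\big(c_{il}+y^2-2y\sqrt{G\mu_i}\big)\le GV_0.\qquad\blacksquare
$$

With equal values, complete knowledge of the network can therefore increase the retained travel by at most one third. This holds at every spatial resolution.

### B. Optimality Among Local Rules

In the worst case, no fixed radius improves on Theorem 1.

**Theorem 2.** *For every $\kappa\ge1$ and $\delta>0$, there is a constant $c_0$ with the following property. For every $k\ge0$, there is an instance of P2 with local reproduction numbers at most $(c_0(k+1))^{2k+2}$ on which every $k$-hop rule has, for some labeling, expected value at most $(\gamma(\kappa)+\delta)V^*$.*

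*Proof.* See Appendix A. ∎

These instances have very large local reproduction numbers. The next section shows that this is unavoidable.

## V. Optimal Travel Rates by Message Passing

### A. Proposed Solution

Each origin maintains offered shares $v_{il}$ and a price $p_i\in[0,1]$. Each destination responds by choosing flows and requesting shares. Let
$$d(u,v)=u\ln(u/v)-u+v,$$
summed over coordinates when its arguments are vectors.

**Algorithm 1.** The parameters are weights $m_i>0$, a step size $\eta>0$, and a number of iterations $T\ge1$.

*Initialization.* Set $v^1_{il}=B_{il}/B_i$, $p_i^1=1/2$, and $\sigma=1/(e^\eta-1)$.

*Iteration.* For $t=1,\dots,T$, each destination $l$ computes the minimizer $(F^t_{\cdot l},u^t_{\cdot l})$ of least Euclidean norm for
$$
\min_{\mathcal Z_l}\ \sum_i\Big[C_{il}(F_{il})+m_ip_i^tu_{il}+\frac{m_i}{\eta}\,d(u_{il},v^t_{il})\Big]. \tag{7}
$$
Each origin then sets
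$$
U_i^t=\sum_lu^t_{il},\qquad v_{il}^{t+1}=\frac{u^t_{il}}{U_i^t},\qquad
p_i^{t+1}=\Pi_{[0,1]}\big(p_i^t+\sigma(U_i^t-1)\big), \tag{8}
$$
where $\Pi_{[0,1]}$ is the projection onto $[0,1]$.

*Repair.* Let $\bar F$, $\bar u$, and $\bar U$ be the averages over the $T$ iterations. Apply (4) to $\bar F$ with $\theta_{il}=\theta_i=\min\{1,1/\bar U_i\}$, and output the resulting plan $\hat F$.

Problem (7) is convex and coercive, and it has one coupling constraint. Its minimizers have $u^t>0$, since increasing a share preserves feasibility and $d(\cdot,v)$ has derivative $-\infty$ at zero. The updates are therefore well defined.

### B. Convergence Analysis

Define the penalty for excess requests by
$$P=\sum_im_i[\bar U_i-1]_+ .$$

**Lemma 5.** *For every instance of P1, all parameters of Algorithm 1, and every $\Gamma\ge1$,*
$$
C(\bar F)+P\le C^*+\frac{2B}{\Gamma}+\frac{\sum_im_i}{T}\Big(\frac{\ln\Gamma}{\eta}+\frac{e^\eta-1}{8}\Big). \tag{9}
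$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Algorithm 1 is a $(T+1)$-hop rule. In particular, its output is safe for every $T$.*

*(a) For P1, take $m_i=2B_i$ and $\eta=2$. Then, on every network,*
$$
C(\hat F)\le C^*+\frac{4+\ln T}{T}\,B .
$$

*(b) For P2, suppose that a bound $R$ on the local reproduction numbers is known. Given $0<\delta<1$, take*
$$
\Lambda=\ln\frac{6\kappa R}{\delta},\qquad m_i=\frac{6\kappa}{\delta}\min\{B_i,w_i\},\qquad \eta=\tfrac12\ln\Lambda .
$$
*Then $V(\hat F)\ge(1-\delta)V^*$ whenever $T\ge54\kappa^2\delta^{-2}\Lambda/\ln\Lambda$.*

*Proof.* Each iteration extends the information available at an origin by one hop, and so does the repair. By convexity, $(\bar F,\bar u)\in\mathcal Z$. The shares $\theta_i\bar u_{il}$ sum to at most one at each origin, so Lemmas 2 and 3 show that $\hat F$ is safe. Writing $\bar F_i=\sum_l\bar F_{il}$, Lemma 3 also gives
$$
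C(\hat F)-C(\bar F)\le\sum_i2(1-\theta_i)\bar F_i . \tag{10}
$$

(a) Since $1-\theta_i\le[\bar U_i-1]_+$ and $\bar F_i\le B_i$, the right side of (10) is at most $P$. Apply (9) with $\Gamma=T$, and note that $2+(e^2-1)/4<4$.

(b) Put $\Theta=3\kappa/\delta$ and $g_i=\sum_l\bar F_{il}^2/(w_i\bar u_{il})$. We claim that
$$
2(1-\theta_i)\bar F_i\le\tfrac12m_i[\bar U_i-1]_++g_i/\Theta . \tag{11}
$$
This is trivial if $\bar U_i\le1$. If $B_i\le w_i$, it follows as in (a), since $\Theta\ge2$. In the remaining case, Cauchy–Schwarz gives $\bar F_i^2\le g_iw_i\bar U_i$, and hence
$$2\bar F_i\le\Theta w_i\bar U_i+g_i/\Theta .$$
Multiplying by $1-1/\bar U_i$ proves (11).

By (3), $\sum_ig_i\le\sum_i\bar F_i\le\kappa V(\bar F)$. Since $C+V$ is constant, (10) and (11) yield
$$
V(\hat F)\ge(1-\delta/3)V(\bar F)-P/2\ge(1-\delta/3)\big(V(\bar F)-P\big). \tag{12}
$$

The cap rule carries total flow $\sum_i\min\{B_i,w_i\}$, so this sum is at most $\kappa V^*$. Consequently,
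$$B\le\kappa RV^*,\qquad \sum_im_i\le6\kappa^2V^*/\delta .$$
Take $\Gamma=6\kappa R/\delta$ in (9). The last factor in (9) is then at most
$$\frac{2\Lambda}{\ln\Lambda}+\frac{\sqrt\Lambda}{8}\le\frac{3\Lambda}{\ln\Lambda}.$$
Each of the two error terms in (9) is therefore at most $\delta V^*/3$. Thus $V(\bar F)-P\ge(1-2\delta/3)V^*$, and (12) completes the proof. ∎

Part (a) and Remark 1 give a global guarantee for the budgeted problem of [1].

**Corollary 1.** *Suppose that some plan within the flow limits satisfies $\lambda_{\max}(M)\le-\alpha$ and $\|\tau-\tau_0\|_1\le b$. Given $\alpha$, Algorithm 1 returns a plan with $\lambda_{\max}(M)\le-\alpha$ and*
$$
\|\tau-\tau_0\|_1\le b+\frac{B}{N_{\min}}\cdot\frac{4+\ln T}{T}.
$$

### C. Limits of Local Information

**Theorem 4.** *Fix $k\ge0$. Consider P1 with costs $c_{il}(B_{il}-F_{il})$ and local reproduction numbers at most $2$.*

*(a) If $c_{il}\in\{0,1\}$, every $k$-hop rule has expected cost at least $B/(100(k+1))$ on some labeled network with $C^*=0$.*

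*(b) If all $c_{il}=1$, every $k$-hop rule has expected cost at least $B/(16(k+1)^2)$ on some labeled network with $C^*=0$.*

*Proof.* See Appendix C. ∎

Part (a) shows that Theorem 3(a) is optimal up to its logarithm. Both parts show that no local rule can guarantee a finite ratio $C/C^*$. This is why our multiplicative guarantees concern retained value.

**Corollary 2.** *Fix $\kappa\ge1$ and $\varrho\in(\gamma(\kappa),1)$. Let $k^*(R)$ be the least $k$ for which some $k$-hop rule guarantees expected value $\varrho V^*$ on all instances of P2 with local reproduction numbers at most $R$. Then*
$$
k^*(R)=\Theta\Big(\frac{\ln R}{\ln\ln R}\Big)\qquad(R\to\infty).
$$
*For $\varrho\le\gamma(\kappa)$, zero hops suffice.*

*Proof.* Theorem 3(b) gives the upper bound. For the lower bound, take $\delta<\varrho-\gamma(\kappa)$ in Theorem 2. If $R$ is large and $k\le\frac13\ln R/\ln\ln R$, then $(c_0(k+1))^{2k+2}\le R$. The last statement is Theorem 1. ∎

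## VI. Examples and Quarantine Decisions

### A. When the Network Matters

Let two origins share one destination, with limits $2$ and values $1$. Give them capacities $1$ and $w\ge2$. The cap rule retains $3$ units. By (3), it is safe to send $2w/(w+1)$ on each route, and the total tends to $4$ as $w\to\infty$. Thus the ratio $3/4$ for the cap rule is already tight at $R=2$.

The gain comes from dilution. Visitors from the second origin absorb contacts that would otherwise occur among residents of the first. For large $w$, closing the second route makes this plan unsafe.

At the other extreme, suppose that all values equal one and $B_i\ge w_i$ for every $i$. Setting $x=y=\mathbf 1$ in (2) gives $V^*\le\sum_iw_i$, so the cap rule is exactly optimal.

In the Massachusetts calibration of [1], all counties spend the same fraction of the day outside the home. Without quarantine, their local reproduction numbers differ only through $s_i(t_0)$. Whenever all of these numbers are at least one and travel is counted in person-time, the cap rule is optimal on that network.

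### B. Choosing Quarantine Rates

Quarantine affects safety only through the capacities (1). Suppose that each location chooses $q_i$ from a compact set on which $\chi_i^{\rm a},\chi_i^{\rm s}>0$, at a continuous cost $z_i(q_i)$. Let each location maximize the value of (5) minus this cost, and call the result $(\hat F,\hat q)$. Applying Theorem 1 at any competing quarantine vector gives
$$
V(\hat F)-\sum_iz_i(\hat q_i)\ \ge\ \gamma(\kappa)V(F)-\sum_iz_i(q_i)
$$
for every safe pair $(F,q)$. This requires no convexity.

Suppose instead that the capacity ranges over $[\underline w_i,\overline w_i]$ at a convex 1-Lipschitz cost $z_i(w_i)$. Give origin $i$ capacity $\overline w_i$ and add a route to a private destination. Let that route have limit $\overline w_i-\underline w_i$ and cost $z_i(\overline w_i-\phi)$ at flow $\phi$. Its only effect on $Q$ is to add $\phi$ to $Q_{ii}$.

The joint problem is then an instance of P1, and Theorem 3(a) applies with the new routes counted in $B$. After scaling, this covers the cost $z/(1-q)$ of [1] when $\beta^{\rm s}\epsilon>0$ and one of the two quarantine rates varies over $[0,\bar q]$ with $\bar q<1$. Indeed, (1) is increasing and concave in each rate separately.

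## VII. Conclusions

In the commuting model of [1], a cap computed at each location secures a sharp fraction of the optimal travel value. For equal values, that fraction is three quarters. The remainder can be recovered to any fixed accuracy by local messages. The required radius depends on the local reproduction numbers and the spread of values, and it does not grow with the network.

A logarithmic gap remains between Theorems 3(a) and 4(a). For equal values, the best additive error lies between orders $B/k^2$ and $B\log k/k$, and we have not determined it. Time-varying plans and all-or-nothing closures are outside the scope of these results.

## Appendix A: Proof of Theorem 2

We first construct a version of the cluster-tree graphs of [12]. It contains a large matching that a local rule cannot identify. We then place the dilution gain on that matching.

**Step 1: The graph.** Fix $\nu\in(0,1]$, and set
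$$K=2k+1,\qquad \Delta=\lceil4(K+1)/\nu\rceil .$$
There are two root *types*, $\mathsf o$ and $\mathsf d$. Each is the parent of the other, and each has length $0$ and last letter $-1$.

A type $\omega$ with last letter $j$ has a child $\omega j'$, longer by one, for each $j'\in\{0,\dots,K\}\setminus\{j+1\}$. Its *neighbor list* contains $\Delta^{j+1}$ copies of its parent and $\Delta^{j'}$ copies of each child $\omega j'$.

Let $n_0$ be a sufficiently high power of $\Delta$. Create $n_0\Delta^{-h}$ vertices of each type of length $h\le K$. Join the two root types by a perfect matching. Join $\omega$ to $\omega j$ by disjoint complete bipartite graphs, each with $\Delta^{j+1}$ vertices of type $\omega$ and $\Delta^j$ vertices of type $\omega j$.

Every vertex whose type has length less than $K$ then has the neighbors prescribed by its list. The graph is bipartite. We take the side containing $\mathsf o$ as the origins.

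Every finite graph has finite covering graphs of arbitrarily large girth (see [13, Sec. 4]). Pass to a cover $\mathcal G$ of girth greater than $2K$. This preserves neighbor lists and the proportions of the types, and we again write $n_0$ for the number of vertices of type $\mathsf o$. The maximum degree is at most $2\Delta^{K+1}$. The number of nonroot vertices is at most
$$
2n_0\sum_{h\ge1}\Big(\frac{K+1}{\Delta}\Big)^h\le\nu n_0 .
$$

**Step 2: Indistinguishable routes.** Declare all types equivalent under $\sim_h$ when $h\le0$. For $h\ge1$, write $\omega\sim_h\omega'$ if their neighbor lists can be matched so that matched types are $\sim_{h-1}$-equivalent. By induction, each $\sim_h$ is an equivalence relation that refines $\sim_{h-1}$.

*Claim 1. If $\omega\sim_{h-1}\omega'$ and both children $\omega j$ and $\omega'j$ exist, then $\omega j\sim_h\omega'j$.*

We use induction on $h$. The parents are $\sim_{h-1}$-equivalent and have equal multiplicity. The children of $\omega j$ and $\omega'j$ carry the same letters. Applying the induction hypothesis twice gives $\omega j\sim_{h-2}\omega'j$ and then $\omega jj'\sim_{h-1}\omega'jj'$. This proves the claim.

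Define $\pi=\infty$ on the roots, and $\pi(\omega j)=\min\{K-j,\ \pi(\omega)+1\}$.

*Claim 2. If $h\le K$ and $\pi(\omega),\pi(\omega')\ge h$, then $\omega\sim_h\omega'$.*

Again we use induction, and we may assume $h\ge1$. Both last letters are at most $K-h$. Each neighbor list therefore consists of one type of multiplicity $\Delta^j$ for each $j=0,\dots,K$. Match the types of equal multiplicity.

If both matched types are children, they are $\sim_{h-1}$-equivalent by Claim 1, because $\omega\sim_{h-2}\omega'$. Otherwise at least one is a parent, and so $j\le K-h+1$. Each of the two types is then either a parent or a child with last letter $j$. In both cases $\pi\ge h-1$, and the induction hypothesis applies. This proves the claim.

Since $\pi(\mathsf o1)=2k$, we obtain $\mathsf d\sim_{2k}\mathsf o1$.

Next, let $\zeta$ and $\zeta'$ belong to the lists of $\omega$ and $\omega'$, with $\omega\sim_h\omega'$ and $\zeta\sim_{h-1}\zeta'$. Unfold the lists from $\omega$ and $\omega'$ to depth $h$ without backtracking, omitting one copy of $\zeta$ and $\zeta'$ at the first step. The resulting rooted trees are isomorphic. Indeed, the remaining neighbors can still be matched under $\sim_{h-1}$, and induction applies to each matched pair.

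The ball of radius $K$ about a vertex of type $\mathsf o$ is a tree. Its branch through the matching edge is therefore isomorphic to each of its $\Delta$ branches through type $\mathsf o1$.

**Step 3: The epidemic network.** Put $f=1+\sqrt\kappa$ and $a=f^2-f$. Give each origin of $\mathcal G$ capacity $1$. Make each edge a route with limit $f$ and value $1$.

To every destination, attach a private origin with capacity $a^2/\nu$ and one route, of limit $a$ and value $1/\kappa$. These additions preserve the branch isomorphisms. All local reproduction numbers are at most $2f\Delta^{K+1}$.

At each root destination, send $f/(1+\nu)$ on the matching route and $a/(1+\nu)$ on the private route, both with share one. Set all other flows and shares to zero. Condition (3) holds because $f^2+\nu\le(1+\nu)(f+a)$. Thus
$$
V^*\ge\frac{f+a/\kappa}{1+\nu}\,n_0. \tag{13}
$$

**Step 4: The value of a local rule.** Let $\tilde F$ be the safe plan from Lemma 4. Split its flow on the edges of $\mathcal G$ into three parts:

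- $H_0$, the flow on the root matching;
- $H_1$, the flow into nonroot destinations;
- $H_2$, the flow from nonroot origins into root destinations.

Let $h_l$ be the flow into $l$ along edges of $\mathcal G$. Testing $Q\preceq W$ on the indicator of the origins of $\mathcal G$ gives
$$\sum_l\frac{h_l^2}{h_l+a}\le(1+\nu)n_0 .$$
Since $h^2/(h+a)\ge[h-a]_+$, it follows that $H_1\le(1+\nu+a\nu)n_0$.

By Step 2 and Lemma 4, each matching route carries the same flow as each of the $\Delta$ routes from its origin to type $\mathsf o1$. Hence $H_0\le H_1/\Delta\le\nu H_1$.

Finally, test $Q\preceq W$ on the indicator of the nonroot origins of $\mathcal G$. The total flow into the root destinations is at most $H_2+f^2n_0$. Cauchy–Schwarz therefore gives
$$\frac{H_2^2}{H_2+f^2n_0}\le\nu n_0,$$
and so $H_2\le(\nu+f\sqrt\nu)n_0$.

The private routes contribute value at most $(1+\nu)n_0a/\kappa$. Combining these estimates with (13),
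$$
\frac{V(\tilde F)}{V^*}\le\frac{1+a/\kappa}{f+a/\kappa}+O(\sqrt\nu)=\gamma(\kappa)+O(\sqrt\nu),
$$
where the implied constant depends only on $\kappa$. Choose $\nu=\nu(\kappa,\delta)$ so that the error is at most $\delta$. Then $2f\Delta^{K+1}\le(c_0(k+1))^{2k+2}$ for a constant $c_0=c_0(\kappa,\delta)$. Lemma 4 supplies the labeling. ∎

## Appendix B: Proof of Lemma 5

**Step 1: A comparison plan.** Let $F^*$ be optimal, with shares $u^*$ from Lemma 2. Call a route *heavy* if $u^*_{il}>\Gamma v^1_{il}$. Since $\sum_lu_{il}^*\le1$, the heavy routes of origin $i$ have total limit at most $B_i/\Gamma$.

Apply Lemma 3 with $\theta=0$ on heavy routes and $\theta=1$ elsewhere. The resulting plan $F^\circ$ satisfies
$$C(F^\circ)\le C^*+2B/\Gamma .$$
Its shares are at most $\Gamma v^1_{il}$ and sum to at most one at each origin. Since $\Gamma\ge1$, we can increase them to sum to exactly one while keeping these upper bounds. Call the new shares $u^\circ$, and write $u_i^\circ$ for the vector of shares at origin $i$. Then
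$$
(F^\circ,u^\circ)\in\mathcal Z,\qquad d(u_i^\circ,v_i^1)\le\ln\Gamma .
$$

**Step 2: The destination update.** Combine the optimality condition for (7) with the three-point identity [18]
$$d(u^\circ,v)=d(u^\circ,u)+d(u,v)+(u^\circ-u)\ln(u/v).$$
After summing over destinations, this gives
$$
C(F^t)-C(F^\circ)+\sum_im_ip_i^t(U_i^t-1)
\le\sum_i\frac{m_i}\eta\Big[d(u_i^\circ,v_i^t)-d(u_i^\circ,u_i^t)-d(u_i^t,v_i^t)\Big].
$$

Fix $i$ and write $U=U_i^t$. Since $u_i^t=Uv_i^{t+1}$, and the vectors $u_i^\circ$, $v_i^t$, and $v_i^{t+1}$ each sum to one,
$$
\begin{aligned}
d(u_i^\circ,u_i^t)&=d(u_i^\circ,v_i^{t+1})+U-1-\ln U,\\
d(u_i^t,v_i^t)&=U\,d(v_i^{t+1},v_i^t)+U\ln U-U+1 .
\end{aligned}
$$
Dropping the nonnegative term $U\,d(v_i^{t+1},v_i^t)$, we obtain
$$
C(F^t)-C(F^\circ)+\sum_im_i(U_i^t-1)\Big(p_i^t+\frac{\ln U_i^t}{\eta}\Big)
\le\sum_i\frac{m_i}\eta\Big[d(u_i^\circ,v_i^t)-d(u_i^\circ,v_i^{t+1})\Big]. \tag{14}
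$$

**Step 3: The price update.** For every $U>0$,
$$
\min\{\sigma|U-1|,1\}\le|\ln U|/\eta .
$$
For $U\le1$, this follows from $\sigma\le1/\eta$. For $1\le U\le e^\eta$, it follows from the concavity of the logarithm. For $U\ge e^\eta$, it is immediate. Hence (8) implies
$$
(p_i^{t+1}-p_i^t)(U_i^t-1)\le(U_i^t-1)\frac{\ln U_i^t}{\eta}.
$$
For any $p_i\in[0,1]$, the projection in (8) also gives
$$
(p_i-p_i^{t+1})(U_i^t-1)\le\frac{(p_i-p_i^t)^2-(p_i-p_i^{t+1})^2}{2\sigma}.
$$

Multiply these two inequalities by $m_i$, sum over $i$, and add them to (14). Then average over $t$. The right side telescopes. Using the convexity of $C$ and $(p_i-p_i^1)^2\le1/4$, we find
$$
C(\bar F)+\sum_im_ip_i(\bar U_i-1)\le C(F^\circ)+\frac{\sum_im_i}{T}\Big(\frac{\ln\Gamma}\eta+\frac1{8\sigma}\Big).
$$
Choosing $p_i=1$ when $\bar U_i>1$, and $p_i=0$ otherwise, proves (9). ∎

## Appendix C: Proof of Theorem 4

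**(a)** Take destinations $1,\dots,n_0$, where $n_0=2k+2$. Each has a private origin of capacity $1$, whose route has limit $2$ and value $1$.

Add origins $o_1,\dots,o_{n_0}$ of capacity $8$. Origin $o_j$ has a route to destination $j$ and, if $j\ge2$, a route to destination $j-1$. These routes have limit $4$ and value $0$. Thus $B<10n_0=20(k+1)$.

Send $2$ on every private route and $4$ from each $o_j$ to $j$, all with share one. Condition (3) reads $4+16/8\le6$. Hence $C^*=0$.

Let $j_0=k+2$. The $k$-view of $o_{j_0}$ is symmetric under reflection. By Lemma 4, its two routes carry the same flow in $\tilde F$. Write $2-e_l$ for the private flow into $l$, so that $e_l\ge0$ and $C(\tilde F)=\sum_le_l$.

Apply (2) with the following choices:

- $y_l=1/2$ for $l<j_0$, and $y_l=1$ for $l\ge j_0$;
- $x=2y_l$ at the private origin of $l$;
- $x=y_j/2$ at $o_j$ for $j\ne j_0$;
- $x=5/12$ at $o_{j_0}$.

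The routes of $o_j$ have coefficient zero when $j\ne j_0$. The two routes of $o_{j_0}$ have coefficients $1/6$ and $-1/6$, so their contributions cancel. Therefore
$$
3\sum_ly_l^2(2-e_l)\le4\sum_ly_l^2+2\Big(\sum_ly_l^2-1\Big)+\frac{25}{18}.
$$
It follows that
$$C(\tilde F)\ge\sum_ly_l^2e_l\ge\frac{11}{54}>\frac{B}{100(k+1)} .$$

**(b)** Let $n_0=4(k+1)$. From a graph on $n_0$ vertices, form a network with one origin per vertex and one destination per edge. Each incidence is a route with limit and value $1$. Every capacity is $w=1+\cos(\pi/n_0)$.

For the path, the unrestricted matrix $Q$ is half the signless Laplacian, and its largest eigenvalue is $w$. Hence $C^*=0$.

For the cycle, (2) with $x=y=\mathbf 1$ bounds the total safe flow by $n_0w$. By symmetry and Lemma 4, the rule removes expected flow at least
$$2-w=2\sin^2\frac{\pi}{2n_0}\ge\frac4{n_0^2}$$
at every origin.

On the path, $n_0-2k-2=n_0/2$ origins have the same $k$-view as an origin of the cycle. The expected cost on the path is therefore at least $2/n_0$. Since $B<2n_0$, this exceeds $B/(16(k+1)^2)$.

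In both parts, Lemma 4 supplies the labeling. ∎
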